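# Window-Ordered Water Filling for PHEV Charging: A Tight log log N Peak-Load Ratio for Any Fixed Number of Sweeps

Claude

*Autonomous unpublished manuscript*

***Abstract*—When plug-in hybrid electric vehicles (PHEVs) share an entry time, one sweep of water filling in order of exit times flattens a transformer's load optimally. We determine how well this method can perform when every PHEV has its own charging window, known in advance, in a horizon of $N$ slots. The order may be any function of the windows, and is kept for all sweeps. For every such order and every fixed number of sweeps, we construct an instance whose peak load is $\Omega(\log\log N)$ times the optimum. The bound also holds in expectation for randomized orders. It is tight: one sweep with the shortest window first is always within $O(\log\log N)$ of the optimum, whereas one sweep in exit-time order has worst-case ratio $\Theta(\log N)$.**

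***Index Terms*—Demand-side management (DSM), lower bound, peak load, plug-in hybrid electric vehicle (PHEV), priority algorithm, water filling.**

## I. Introduction

Simultaneous charging of many PHEVs can overload a low-voltage transformer (LVT). DSM counters this by moving charging to lightly loaded times, preferably through a protocol in which each charger acts only a few times.

Mou, Xing, Lin, and Fu [1] give a very economical protocol. The LVT sorts the PHEVs by exit time. Each PHEV in turn receives the aggregate load, fills its valleys, and returns its plan. If all PHEVs start together, this single sweep minimizes the load variance, and hence also the peak [2]. The order requires no knowledge of energy needs or power limits. Later arrivals are treated in [1] by replanning over a moving horizon. When different entry times are announced in advance, it is natural to look for another way of sorting the windows, perhaps with a few extra sweeps, that stays within a constant factor of the optimum.

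Several lines of work bear on this question. Reference [3] gives an iterative decentralized method for general windows, and [4] gives an exact centralized one. Reference [5] proves a logarithmic ratio for greedy load balancing, and [6] shows that water filling is minimax optimal for online allocation. In both, an adversary chooses the order. Algorithms that choose their own order are studied in [7]. Reference [8] proves an $\Omega(\log m/\log\log m)$ bound for fixed-priority scheduling on $m$ machines, but it uses indivisible jobs and arbitrary machine sets. Charging is divisible and windows are intervals, so that bound does not apply. Reference [9] examines a few rounds of best responses in potential games.

Closest in technique to our upper bound are [10] and [11], on online machine minimization. They derive bounds by enlarging sets of congested times, and [11] gives separate machines to doubly exponentially spaced ranges of relative laxity. We adapt both ideas to the analysis of water filling with unequal power limits.

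In this paper, we show that the best peak-load ratio obtainable by ordering the windows is $\Theta(\log\log N)$, for every fixed number of sweeps in the same order. The main contribution is the lower bound. To our knowledge, no unbounded lower bound covering all such orders has been published, even for one sweep.

Section II sets up the model. Section III proves the lower and upper bounds. Section IV works through a small example, and Section V concludes.

## II. Preliminaries and Problem Formulation

We first describe the charging model, then collect properties of water filling, and finally define the ratio to be studied.

### A. Model of PHEV Charging

The time slots are $0,\dots,N-1$, and $[x,y)$ denotes the slots $x,\dots,y-1$. Logarithms have base 2 unless marked otherwise. The nonPHEV load is $q(t)\ge0$.

PHEV $i$ has an interval $I_i$ as its *window*, a maximum power $c_i>0$, and an energy need $b_i\in[0,c_i|I_i|]$. It is *active* if $b_i>0$. A plan $p_i$ is feasible if it vanishes outside $I_i$ and
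$$0\le p_i(t)\le c_i,\qquad \sum_t p_i(t)=b_i .$$
The *laxity* is $\ell_i=|I_i|-b_i/c_i$. Every feasible plan satisfies
$$\sum_{t\in I_i}\big(c_i-p_i(t)\big)=c_i\ell_i. \tag{1}$$
A *schedule* consists of one feasible plan per PHEV. We write $P^\star$ for the least peak of $q+\sum_ip_i$ over all schedules.

### B. Water Filling

We omit the subscript here. An active PHEV facing a load $Q$ chooses
$$p(t)=\min\{c,\max\{0,\alpha-Q(t)\}\},\qquad t\in I, \tag{2}$$
where the *level* $\alpha$ makes the energy equal to $b$. The plan is unique, and we may take $\alpha=\max\{Q(t)+p(t):p(t)>0\}$. For $t\in I$,
$$p(t)>0\Rightarrow Q(t)+p(t)\le\alpha,\qquad p(t)<c\Rightarrow Q(t)+p(t)\ge\alpha. \tag{3}$$

*Lemma 1:* The plan (2) has the following properties.

1) Let $p'$ be the plan against another load $Q'$. Let $\gamma\le\infty$ and $\delta$ be constants. If $Q'\ge\min\{Q,\gamma\}+\delta$ on $I$, then $Q'+p'\ge\min\{Q+p,\gamma\}+\delta$ on $I$.
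2) No feasible plan gives a smaller peak than $\max_t(Q(t)+p(t))$.
3) Let $c=1$ and $\ell>0$. If $Q\ge\gamma$ on at least $2\ell$ slots of $I$, then $Q+p\ge\min\{Q,\gamma\}+1/2$ on $I$.
4) Let $t\in I$. If $Q\ge Q(t)+c$ on at least $\ell$ slots of $I$, then $p(t)=c$.

*Proof:* For Property 1, adding a constant to $Q'$ does not change $p'$, so assume $\delta=0$. Then $Q'\ge Q$ wherever $Q'<\gamma$. Suppose the conclusion fails at $t$. Then $p'(t)<p(t)$, and (3) shows that the level $\alpha'$ of $p'$ is below $\min\{\alpha,\gamma\}$. The energies are equal, so $p'(t')>p(t')$ for some $t'$. There $Q'(t')\le\alpha'<\gamma$, and hence
$$\alpha\le Q(t')+p(t')<Q'(t')+p'(t')\le\alpha',$$
a contradiction.

For Property 2, a better plan is below $p$ at a peak slot, so the peak is at most $\alpha$. That plan exceeds $p$ at another slot, where its total load exceeds $\alpha$ by (3). This is a contradiction.

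For Property 3, $\alpha<\gamma+1/2$ would give $p<1/2$ on at least $2\ell$ slots, contrary to (1). The claim follows from $Q+p\ge\min\{Q+1,\alpha\}$.

For Property 4, $p(t)<c$ would give $\alpha<Q(t)+c$. Then $p$ vanishes on at least $\ell$ slots other than $t$, again contrary to (1). ■

### C. Problem Formulation

---
**Algorithm 1** Ordered Water Filling

**Input:** an order of the PHEVs and a number $k$ of sweeps

1: Set all plans to zero
2: **for** sweep $\tau=1,\dots,k$ **do**
3: &emsp;**for** each active PHEV $i$, in the given order, **do**
4: &emsp;&emsp;Replace $p_i$ by the plan (2) against $Q=q+\sum_{j\ne i}p_j$
5: &emsp;**end for**
6: **end for**

---

With $k=1$, a common entry time, and the exit-time order, this is Algorithm 2 of [1]. By Property 1, extra PHEVs or extra nonPHEV load can only raise the load during the first sweep. By Property 2, the peak never increases after the first sweep.

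*Definition 1:* A *window-based rule* maps the list of all windows to an order of the PHEVs. Its ratio $\rho_k(N)$ is the supremum of the peak after $k$ sweeps divided by $P^\star$, over all instances with $N$ slots and $P^\star>0$.

## III. Main Results

We first evaluate the exit-time order. We then prove the lower bound for one sweep, extend it to repeated sweeps, and give a matching upper bound.

### A. Water Filling in Exit-Time Order

Let $\alpha_i$ be the level of PHEV $i$ in the first sweep. A PHEV of level at most $\lambda$ leaves load at most $\lambda$ wherever it charges. Thus, throughout that sweep, the load $L$ satisfies
$$L(t)\le\max\{\lambda,q(t)\}+\sum_{i:\ \alpha_i>\lambda}p_i(t), \tag{4}$$
where the sum is over the PHEVs processed so far. The following baseline adapts the familiar logarithmic bounds [5], [6].

*Proposition 1:* Every order has $\rho_1(N)\le1+\ln N$. The exit-time order has $\rho_1(N)=\Omega(\log N)$, even with distinct exit times and equal maximum powers.

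*Proof:* Let $L$ be the load after the sweep, let $\lambda\ge0$, and let $S=\{t:L(t)>\lambda\}$. By (3), a PHEV with $\alpha_i>\lambda$ charges at full power on $I_i\setminus S$. It therefore puts no more energy in $S$ than its optimal plan does. Summing (4) over $S$ gives $\sum_{t\in S}(L(t)-\lambda)\le P^\star|S|$.

Let $\mu_j$ be the mean of the $j$ largest loads, and take $\lambda$ to be the $(j+1)$th largest. Then $\mu_j-\lambda\le P^\star$, so $\mu_j-\mu_{j+1}\le P^\star/(j+1)$. Since $\mu_N\le P^\star$, the upper bound follows.

For the lower bound, put $a_j=m2^{m-j+2}$ for $j=1,\dots,m$, and $z=a_1$. PHEV $j$ has window $[z-a_j,z+j)$, maximum power 1, and laxity $a_j/2$. Let $q=0$. By Property 3 and induction, the load after PHEV $j$ is at least $j/2$ on $[z-a_j,z)$.

If each PHEV instead charges at full power from its entry time, it uses only $[z-a_j,z-a_j/4)$. Each slot lies in at most two of these intervals. Hence the ratio is at least $m/4$, using $m2^{m+1}+m$ slots. ■

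### B. Water Filling in an Arbitrary Window-Based Order

*Theorem 1:* Let $C_k=22\cdot216^{k-1}((k-1)!)^2$. For every window-based rule, every $k\ge1$, and every $N\ge4$,
$$\rho_k(N)\ge\frac1{2k}\left\lfloor\frac{\log\log N}{C_k}\right\rfloor .$$

Present the rule with one PHEV for every interval of the horizon, and let $q=0$. The rule fixes a total order $\prec$ on the intervals, where $A\prec B$ means that $A$ acts first. We identify each PHEV with its window.

A *design* is a set of windows with chosen maximum powers and positive energy needs. All other PHEVs are inactive. Choosing a design does not change $\prec$.

The proof of Theorem 1 uses three lemmas. The first treats one sweep. It colors windows by chain length, as in the Erdős–Szekeres theorem [12].

*Lemma 2:* Let $H,w\ge1$ be integers and let $E=2^{10H}$. Every interval $R$ of at least $2^Ew$ slots contains a design of at most $E$ PHEVs that has a schedule of peak at most 2, but whose first sweep gives load at least $H$ on at least $w$ slots.

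*Proof:* Put $r=2H$, $\Lambda=r2^r$, $d_0=m_0=w$, and
$$d_s=(r^{s-1}+1)(2d_{s-1}+m_{s-1}),\qquad m_s=rd_s\qquad(s\ge1).$$
Then $d_s+m_s\le r^{s+3}(d_{s-1}+m_{s-1})$. Consequently,
$$\log\frac{d_\Lambda+m_\Lambda}{w}\le1+\Lambda(\Lambda+3)\log r\le2^{5r}=E .$$
All roots defined below are placed in the last $d_\Lambda$ slots of $R$, so all windows will lie in $R$.

*Trees.* A tree of scale 0 is a slot, called its root. A tree of scale $s\ge1$ consists of two trees of scale $s-1$, with roots $x$ and $y$ such that
$$y-x\ge d_{s-1}+m_{s-1}, \tag{5}$$
together with the window $B_s(x)=[x-m_s,y)$, said to have scale $s$. Its root is $x$, and we require the roots of all its subtrees to lie in $[x,x+d_s)$. All its windows then lie in $[x-m_s,x+d_s)$.

The *successors* of $B_s(x)$ are $B_1(y),\dots,B_{s-1}(y)$. A *chain* is a sequence $J_1\prec J_2\prec\cdots$ in which each window is a successor of the previous one. The *color* of a window is the largest length of a chain starting at it, capped at $r$.

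Any interval of $d_s$ slots can hold the roots of a tree of scale $s$ in which windows of equal scale have equal color. This is trivial for $s=0$. For $s\ge1$, take $r^{s-1}+1$ subintervals of length $d_{s-1}$, separated by gaps of length $d_{s-1}+m_{s-1}$, and build a tree in each by induction. Two of these trees have the same sequence of $s-1$ colors. Join them.

Fix such a tree of scale $\Lambda$. There are two cases.

*Case 1: Some window has color $r$.* Take a chain $J_1\prec\dots\prec J_r$, of scales $s_1>\dots>s_r$. Write $J_i=U_i\cup V_i$, where
$$U_i=[x_i-m_{s_i},x_i),\qquad V_i=[x_i,x_{i+1}).$$
Then $|V_i|\le|U_i|/r$, and $U_{i+1}\subseteq V_i$ by (5). Give $J_i$ energy $|U_i|$ and maximum power $H$. The sets $U_i$ are disjoint, so there is a schedule of peak 1.

We claim that the load on $J_i$ is at least $i/2$ after its turn. By induction, it faces load at least $(i-1)/2$ on $U_i$. If the claim failed at some slot, its power there would be below $i/2\le H$, so its level would be below $i/2$ by (3). Its energy would then be less than $|U_i|/2+i|V_i|/2\le|U_i|$, a contradiction. Thus the load is at least $H$ on $J_r$, which has at least $w$ slots.

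*Case 2: All colors are below $r$.* Now every successor $A$ of a window $B$ of the same color satisfies $A\prec B$. Otherwise $B$ could be put in front of a longest chain from $A$.

Some color is shared by at least $2^r$ scales. Let $\Sigma$ consist of $2^j-1$ of these scales, with minimum $a$ and maximum $s$. We show by induction on $j$ that every subtree of scale $s$, with root $x$, contains a design $\mathcal T(\Sigma,x)$ of $2^j-1$ windows such that:

- (a) some schedule has load at most 2 everywhere and at most 1 to the left of $x$;
- (b) its last window under $\prec$ is $B_i(x)$ for some $i\in\Sigma$;
- (c) its first sweep gives load at least $j/2$ on $[x-m_a,x)$.

For $j=1$, use $B_s(x)$ with maximum power 1 and laxity 0.

For $j>1$, split $\Sigma\setminus\{s\}$ into its lower half $\Sigma_1$ and upper half $\Sigma_2$. Put
$$B=B_s(x)=[x-m_s,y),\qquad u=\max\Sigma_1,\qquad Z=[x-m_u,x+d_u).$$
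The design $\mathcal T_1=\mathcal T(\Sigma_1,x)$ lies in $Z\subset B$. By (5), the design $\mathcal T_2=\mathcal T(\Sigma_2,y)$ lies to the right of $Z$. Take both designs and add $B$ with maximum power 1 and laxity $|Z|$.

For (a), let $B$ charge on $B\setminus Z$. This avoids $\mathcal T_1$, and meets $\mathcal T_2$ only to the left of $y$, where its schedule has load at most 1.

For (b), the last window of $\mathcal T_2$ is a successor of $B$ of the same color. Hence all of $\mathcal T_2$ precedes $B$, and the last window is either $B$ or the last window of $\mathcal T_1$.

For (c), put $\gamma=(j-1)/2$. Since $\mathcal T_2$ has finished, $B$ faces load at least $\gamma$ on at least $m_{u+1}\ge2|Z|$ of its slots. Let $L_1$ be the evolving load of $\mathcal T_1$ when run alone. Before the turn of $B$, the actual load on $Z$ equals $L_1$. After that turn, Property 3 makes it at least $\min\{L_1,\gamma\}+1/2$. Property 1 preserves this inequality through the remaining turns of $\mathcal T_1$. At the end $L_1\ge\gamma$ on $[x-m_a,x)$, which proves (c).

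Taking $j=r$ completes the proof. ■

*Remark 1:* For one sweep, identical chargers suffice, since in Case 1 all powers and energies can be divided by $H$. The optimum can also be made perfectly flat. Add nonPHEV load that fills the exhibited schedule up to its peak, which cannot lower the result of the sweep.

### C. Water Filling With Repeated Sweeps

A second sweep may remove the peak of Lemma 2. However, a plan stays in place until its owner acts again, and meanwhile it can push other PHEVs into forming a new peak. We use this to carry a peak from sweep to sweep. The load comparison that follows from Property 1 is available only in the first sweep, so the designs must tolerate arbitrary bounded interference.

*Definition 2:* Let $\mathcal G$ be a design contained in an interval $R$, called its *region*. An *$h$-extension* is a design containing $\mathcal G$ such that, at each slot of $R$, the maximum powers of the additional windows containing that slot sum to at most $h$.

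For positive integers $g,h,w$, the design $\mathcal G$ is a *$(g,h,w)$-source* if:

1) it has a schedule of peak at most $2g$;
2) in every $h$-extension there is a sweep $\tau$, with $g\le\tau\le3g$, at whose end the plans of $\mathcal G$ sum to at least $h$ on at least $w$ slots.

A positive integer $E$ is a *$(g,h)$-bound* if, for every order and every $w$, every interval of at least $2^Ew$ slots is the region of a $(g,h,w)$-source with at most $E$ PHEVs.

Apply Lemma 2 with $H=2h$. In an $h$-extension, the first sweep still gives total load at least $2h$ on $w$ slots, and at most $h$ of it comes from additional PHEVs. Therefore,
$$2^{20h}\text{ is a }(1,h)\text{-bound}. \tag{6}$$

The next lemma forces a prescribed window to concentrate its energy at its right end.

*Lemma 3:* Let $E$ be a $(g,36gh)$-bound and put $E'=16gh(E+2)$. Let $J=U\cup V$, where $U=[u,z)$, $V=[z,v)$, and $|U|\ge h|V|>0$. Suppose $R=[z-2^{E'}|U|,v)$ lies in the horizon. Then there is a design with region $R$ and at most $E'$ PHEVs, including $J$, such that:

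1) some schedule has peak at most $2g+1$ and is zero on $V$;
2) in every $h$-extension, the plan of $J$ equals $h$ on $V$ at the end of some sweep $\tau$ with $g\le\tau\le3g+2$.

*Proof:* Put $M=16gh$ and $B_i=[z-2^{(E+2)i}|U|,z)$ for $0\le i\le M$, so that $B_0=U$. The design consists of the following parts.

- For $1\le i\le M$, a $(g,36gh,2|B_{i-1}|)$-source $\mathcal G_i$ with region $B_i\setminus B_{i-1}$. This region has at least $2^E\cdot2|B_{i-1}|$ slots, as required.
- For $1\le i\le M$, the window $B_i$ with maximum power 1 and laxity $|B_{i-1}|$.
- The window $J$ with maximum power $h$ and energy $h|V|$, so that its laxity is $|U|$.

There are at most $ME+M+1\le E'$ PHEVs. For the schedule, use the schedules of the sources, charge $B_i$ on $B_i\setminus B_{i-1}$, and spread $J$ evenly over $U$.

An $h$-extension is an $(M+h)$-extension of each $\mathcal G_i$, and $M+h\le36gh$. So at the end of some sweep $\tau_i\in[g,3g]$, the plans of $\mathcal G_i$ sum to at least $36gh$ on $2|B_{i-1}|$ slots.

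Split $\mathcal G_i$ into the PHEVs before $B_i$ and those after it. One of these groups supplies at least $18gh$ on at least $|B_{i-1}|$ slots. The plans of the earlier group are in place when $B_i$ acts in sweep $\tau_i$. Those of the later group are in place when it acts in sweep $\tau_i+1$.

On $U$, the load faced by $B_i$ never exceeds $(M-1)+h+h\le18gh-1$. By Property 4, $B_i$ therefore charges at power 1 on all of $U$ in sweep $\tau_i$ or $\tau_i+1$.

There are $2g+2\le4g$ possible such sweeps. Hence at least $4h$ of the $B_i$ charge at power 1 on $U$ at the end of one sweep $\tau\in[g,3g+1]$. At least $2h$ of them lie on the same side of $J$ in the order. So in sweep $\tau$ or $\tau+1$, $J$ faces load at least $2h$ on $U$. It always faces at most $h$ on $V$, and Property 4 gives the claim. ■

Lemma 3 need not advance the peak to a later sweep. To do that, we use two crossing windows and let whichever acts later push the other.

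*Lemma 4:* If $E$ is a $(g,216g^2h)$-bound, then $3456g^3h^2E$ is a $(g+1,h)$-bound.

*Proof:* Put $h'=6gh$ and $M=5gh$. Lemma 3 is available with $h'$ in place of $h$ and with $E'=96g^2h(E+2)$. Put $K=2^{E'}$, and note that $K\ge4h'$.

Start with $B_0=[x,x+w)$. For $i=1,\dots,M$, define
$$a_i=|B_{i-1}|,\qquad n_i=3h'a_i,\qquad y_i=x+4Kh'a_i,$$
$$B_i=[x,y_i),\qquad A_i=[y_i-n_i,\,y_i+a_i).$$
Both constructions below lie in $[x-K|B_M|,x+2|B_M|)$, which has at most $K^{2M+2}w$ slots. Both use at most $M(E'+1)$ PHEVs. Since $(2M+2)E'\le3456g^3h^2E$, these sizes are as required, and $x$ can be chosen so that everything fits in the given region.

*Case 1: $A_i\prec B_i$ for some $i$.* Apply Lemma 3 to $J=B_i$ with $V=[y_i-n_i,y_i)$. This is allowed because $|U|\ge(K-1)n_i\ge h'|V|$. Add $A_i$ with maximum power $h$ and energy $ha_i$, so that its laxity is $n_i$. Spreading $A_i$ evenly over $V$ keeps the peak of the schedule at most $2g+1$.

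An $h$-extension is a $2h$-extension of the design from Lemma 3, and $2h\le h'$. So $B_i$ charges at power $h'$ on $V$ at the end of some sweep $\tau\in[g,3g+2]$. As $A_i\prec B_i$, this plan is still in place when $A_i$ acts in sweep $\tau+1$.

At that turn, $A_i$ faces load at least $2h$ on $n_i$ slots and at most $h$ on $[y_i,y_i+a_i)$. By Property 4, it charges at power $h$ on these $a_i\ge w$ slots. Since $g+1\le\tau+1\le3(g+1)$, we have a $(g+1,h,w)$-source.

*Case 2: $B_i\prec A_i$ for all $i$.* For each $i$, apply Lemma 3 to $J=A_i$ with $V=[y_i-a_i,y_i+a_i)$. This is allowed because $|U|=(3h'-1)a_i\ge h'|V|$.

The resulting region lies in $[y_i-Kn_i,y_i+a_i)$, and hence in $[x+2|B_{i-1}|,x+2|B_i|)$. These regions are therefore disjoint from each other and from $B_0$. Add every $B_i$, $i\ge1$, with maximum power 1 and laxity $a_i$. Charging $B_i$ on $B_i\setminus B_{i-1}$ gives a schedule of peak at most $2g+2$.

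An $h$-extension is an $(M+h)$-extension of each design from Lemma 3, and $M+h\le h'$. So at the end of some sweep $\tau_i\in[g,3g+2]$, $A_i$ charges at power $h'$ on $a_i$ slots of $B_i$. As $B_i\prec A_i$, this plan is still in place when $B_i$ acts in sweep $\tau_i+1$.

On $B_0$, the load faced by $B_i$ is at most $M-1+h\le h'-1$. By Property 4, it charges at power 1 on all of $B_0$ in that sweep. There are $2g+3\le5g$ possible values of $\tau_i+1$, so at least $h$ of the $B_i$ do this in the same sweep. Again we have a $(g+1,h,w)$-source. ■

We can now prove Theorem 1.

*Proof:* Let $h=\lfloor\log\log N/C_k\rfloor$, and assume $h\ge1$. Put $h_k=h$ and $h_g=216g^2h_{g+1}$ for $g<k$. By (6) and Lemma 4, there are $(g,h_g)$-bounds
$$E_1=2^{20h_1},\qquad E_{g+1}=3456g^3h_{g+1}^2E_g\le h_g^2E_g.$$
For $g<k$ we have $2\log h_g\le h_g$, and $\sum_gh_g\le2h_1$. Thus
$$\log E_k\le22h_1=C_kh\le\log\log N. \tag{7}$$

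The horizon therefore contains a $(k,h,1)$-source. Take it as the whole instance, so that $P^\star\le2k$. If Algorithm 1 is continued, its peak is at least $h$ after some sweep $\tau\ge k$. The peak does not increase after the first sweep, so it is at least $h$ after sweep $k$. ■

*Remark 2:* If the rule is a fixed priority list of intervals, the inactive PHEVs can be deleted. At most $E_k\le\log N$ PHEVs remain.

*Corollary 1:* Fix $k$. Suppose the order is drawn once from a distribution that depends only on the windows. Then some instance has expected peak $\Omega(\log\log N)\,P^\star$ after $k$ sweeps, where the constant depends only on $k$.

*Proof:* Given $h$, let $E=E_k$ be as above. The constructed sources have integer energies and integer maximum powers at most $E$. Consider all designs of this kind in a block of $2^E$ slots that have at most $E$ PHEVs and a schedule of peak at most $2k$. Each PHEV has at most $2^{5E}$ descriptions, so there are $D\le2^{6E^2}$ such designs.

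Take $D$ disjoint blocks and choose one of these designs in each, independently and uniformly. Always $P^\star\le2k$. For any fixed order, some block receives a $(k,h,1)$-source with probability at least $1-(1-1/D)^D\ge1/2$. Averaging over the order, some fixed choice of designs has expected peak at least $h/2$.

At most $2^{7E^2}$ slots are used, and $\log E\le C_kh$ as in (7). We may therefore take $h=\lfloor(\log\log N-3)/(2C_k)\rfloor$. ■

### D. Water Filling With the Shortest Window First

*Theorem 2:* Let $N\ge2$, and order the PHEVs by nondecreasing window length, with arbitrary ties. For all nonnegative nonPHEV loads, all maximum powers, all feasible energy needs, and all $k\ge1$, the peak after $k$ sweeps is at most
$$\big(12+22\lceil\log_3\log N\rceil\big)P^\star .$$

We need two lemmas. The first is a discrete form of the Hardy–Littlewood covering argument.

*Lemma 5:* For every set $S$ of slots and every integer $K\ge1$, there is a set $T$ of slots with $|T|\le2K|S|$ and $|T\cap I|\ge\min\{|I|,K|S\cap I|\}$ for all intervals $I$.

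*Proof:* Let $T$ be the union of all intervals $X$ with $K|S\cap X|\ge|X|$. Then $S\subseteq T$. A minimal subfamily with the same union covers each slot at most twice, so $|T|\le2K|S|$.

Suppose $I\not\subseteq T$. Every maximal run $Y$ of $T\cap I$ has an adjacent slot $t\notin T$. The interval $Y\cup\{t\}$ is not in the family, so $K|S\cap Y|<|Y|+1$. By integrality, $K|S\cap Y|\le|Y|$. Now sum over the runs. ■

For an active PHEV $i$, let $L_i$ be the load just after its first turn, and put
$$S_i=\{t\in I_i:L_i(t)\ge\alpha_i\}.$$
This set is nonempty by the choice of $\alpha_i$, and $|S_i|\ge\ell_i$ by (1) and (3). Let $\mathcal A(\lambda,K)$ be the statement that every active PHEV with $\alpha_i>\lambda$ has $|S_i|\le|I_i|/(2K)$.

*Lemma 6:* For the order of Theorem 2, $\mathcal A(12P^\star,2)$ holds. If $\lambda\ge P^\star$ and $K\ge2$ is an integer, then $\mathcal A(\lambda,K)$ implies $\mathcal A(\lambda+22P^\star,K^3)$.

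*Proof:* Fix an active PHEV $j$. Let $\mathcal F$ be the set of active PHEVs, up to and including $j$, whose windows meet $I_j$. These windows lie in an interval of at most $3|I_j|$ slots. An optimal schedule therefore shows that
$$\sum_{t\in I_j}q(t)+\sum_{i\in\mathcal F}b_i\le3P^\star|I_j|. \tag{8}$$
In particular, $\alpha_j|S_j|\le3P^\star|I_j|$, which proves the first assertion.

Now assume $\mathcal A(\lambda,K)$ and $\alpha_j>\lambda+22P^\star$. Put $S=S_j$, $\nu_i=|S\cap I_i|$, and $\mathcal F'=\{i\in\mathcal F:\alpha_i>\lambda\}$. Since $q\le P^\star\le\lambda$, summing (4) over $S$ gives
$$22P^\star|S|\le\sum_{i\in\mathcal F'}c_i\nu_i. \tag{9}$$
Each $i\in\mathcal F'$ has $\ell_i\le|I_i|/(2K)$.

For $e=0,1,2$, let $\mathcal F_e$ consist of the $i\in\mathcal F'$ with $K^{-e-1}<\nu_i/|I_i|\le K^{-e}$. Put $T_0=S$, and let $T_1,T_2$ be given by Lemma 5 with factors $K,K^2$. For $i\in\mathcal F_e$,
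$$|T_e\cap I_i|\ge K^e\nu_i\ge2\ell_i.$$
By (1), every feasible plan of $i$ puts energy at least $c_iK^e\nu_i/2$ in $T_e$. Hence
$$\sum_{i\in\mathcal F_e}c_i\nu_i\le2P^\star|T_e|/K^e .$$
The three classes together contribute at most $(2+4+4)P^\star|S|$ to (9).

Each remaining $i\in\mathcal F'$ has $\nu_i\le K^{-3}|I_i|$ and $b_i\ge c_i|I_i|/2$. By (8), these PHEVs contribute at most $6K^{-3}P^\star|I_j|$. So (9) gives $12|S|\le6K^{-3}|I_j|$, as required. ■

Theorem 2 follows by iteration.

*Proof:* Put $n=\lceil\log_3\log N\rceil$ and $\lambda=(12+22n)P^\star$. Lemma 6 gives $\mathcal A(\lambda,K)$ with $K=2^{3^n}\ge N$. A PHEV of level above $\lambda$ would have $|S_i|\le1/2$, which is impossible. By (4), the first sweep has peak at most $\lambda$, and later sweeps do not increase it. ■

*Remark 3:* The constants have not been optimized. Theorem 2 improves numerically on Proposition 1 only far beyond practical horizons. Its role is to show that the growth rate in Theorem 1 is exact.

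## IV. Numerical Example

We illustrate the joining step in Case 2 of Lemma 2 with an exact calculation. Let $N=14$ and $q=0$. Three PHEVs of maximum power 1 have windows $[0,2)$, $[6,14)$, and $[0,10)$, with energy needs 1, 4, and 9. They act in this order, which is shortest window first. Table I gives the loads.

**TABLE I. Aggregate Load in the Example**

| | Slots 0–1 | Slots 2–5 | Slots 6–9 | Slots 10–13 |
|---|---|---|---|---|
| After two turns | 1/2 | 0 | 1/2 | 1/2 |
| After sweep 1 | 4/3 | 1 | 4/3 | 1/2 |
| After sweep 2 | 19/18 | 1 | 19/18 | 11/12 |
| Optimum | 1 | 1 | 1 | 1 |

In the optimum, the third PHEV spends all its laxity on slots 0–1. In the first sweep, the load of the second PHEV draws two thirds of that laxity to slots 6–9. Lemma 2 repeats this effect over many scales. The second sweep removes most of the excess here, which is why Theorem 1 needs the further constructions of Lemmas 3 and 4.

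## V. Conclusion

The exactness of the one-sweep protocol of [1] cannot be extended to arbitrary entry times, even up to a constant factor, by any ordering of the windows and any fixed number of sweeps in that order. The best peak-load ratio in this class is $\Theta(\log\log N)$, with or without randomization, and one sweep with the shortest window first attains it.

The lower bound does not cover orders that use energy needs, react to the observed load, or change between sweeps. It also does not address moving-horizon replanning. Its constant decreases rapidly with $k$, and the best ratio when $k$ grows with $N$ is not determined here.

## References

[1] Y. Mou, H. Xing, Z. Lin, and M. Fu, "Decentralized optimal demand-side management for PHEV charging in a smart grid," *IEEE Trans. Smart Grid*, vol. 6, no. 2, 2015.

[2] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, no. 2, 1980.

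[3] L. Gan, U. Topcu, and S. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Trans. Power Syst.*, vol. 28, no. 2, 2013.

[4] L. Winschermann, A. Antoniadis, M. E. T. Gerards, G. Hoogsteen, and J. Hurink, "Relating electric vehicle charging to speed scaling with job-specific speed limits," arXiv:2309.06174.

[5] Y. Azar, J. Naor, and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, vol. 18, no. 2, 1995.

[6] S. Banerjee, R. N. Deo-Campo Vuong, and R. Kleinberg, "Water-filling is universally minimax optimal," arXiv:2603.26893, 2026.

[7] A. Borodin, M. N. Nielsen, and C. Rackoff, "(Incremental) priority algorithms," *Algorithmica*, vol. 37, no. 4, 2003.

[8] O. Regev, "Priority algorithms for makespan minimization in the subset model," *Inf. Process. Lett.*, vol. 84, no. 3, 2002.

[9] G. Christodoulou, V. S. Mirrokni, and A. Sidiropoulos, "Convergence and approximation in potential games," *Theor. Comput. Sci.*, vol. 438, 2012.

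[10] L. Chen, N. Megow, and K. Schewior, "An $O(\log m)$-competitive algorithm for online machine minimization," *SIAM J. Comput.*, vol. 47, no. 6, 2018.

[11] S. Im, B. Moseley, K. Pruhs, and C. Stein, "An $O(\log\log m)$-competitive algorithm for online machine minimization," in *Proc. IEEE Real-Time Syst. Symp.*, 2017, arXiv:1708.09046.

[12] P. Erdős and G. Szekeres, "A combinatorial problem in geometry," *Compositio Math.*, vol. 2, 1935.
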